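\documentclass[11pt]{amsart}
\usepackage{amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}

\title[Three and four person Hat Game by hand]{The generalized three and four person Hat Game, solved by hand}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Van Uem solved Ebert's two color hat problem for three and four players when the hats are independent and every player has his own color probabilities. His proof rests on a computer enumeration of adequate sets. We give a short proof that needs no computer. We write the losing probability, up to a common factor, as a polynomial in the odds of the players. For four players there are two main steps. If every player has his likelier color in at least two losing configurations, we expand the polynomial around the symmetric game and compare it degree by degree with that of one fixed strategy. If some player has that color in just one losing configuration, a single identity reduces the problem to the first step. The results for the asymmetric and the symmetric game follow.
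\end{abstract}
\maketitle

\section{Introduction}
The hat problem studied here comes from the thesis of Ebert~\cite{TE}. Each of $N$ players receives a white or a black hat and sees every hat but his own. At the same moment, each player either names a color or passes. The team wins when somebody names a color and all named colors are right. In the generalized game the hats are independent, and player $i$ receives white with a publicly known probability $p_i\in(0,1)$ and black with probability $q_i=1-p_i$.

Lenstra and Seroussi~\cite{HL} identify the losing sets of strategies with binary covering codes of radius one. Guo et al.~\cite{GK} treat three players with an arbitrary distribution by a computer search. Van Uem~\cite{U} (see also~\cite{U4}) finds the maximal winning probability, with optimal strategies, in the generalized game for $N=3$ and $N=4$. For four players he lists the possible losing sets by computer, reduces the lists to ten candidates, and eliminates seven of these in seven separate lemmas. We know of no earlier proof of the four person theorem that avoids such an enumeration.

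This paper gives one. The results on three and four players are van Uem's. So are the optimal strategies, the use of the odds $p_i/q_i$, and the idea of comparing a candidate with two optimal sets at once. Our contribution is the proof of optimality, which for four players is contained in Lemmas~\ref{twice} and~\ref{once}. No result of~\cite{U} is assumed.

Section 2 recalls adequate sets and introduces the expansion on which the proof is based. Sections 3, 4 and 5 treat the generalized, asymmetric and symmetric games for three players. Section 6, which depends only on Section 2, proves the main theorem for four players. Sections 7 and 8 determine all optimal adequate sets in the asymmetric and symmetric four person games. Section 9 compares three players with four, and Section 10 compares the amount of computation in the two proofs.

\section{Adequate sets and their weights}
White has code 0 and black has code 1. A configuration of hats \emph{covers} itself and the $N$ configurations that differ from it in one hat. A strategy is recorded in a \emph{decision matrix}, with a row for each player and a column for each string of colors that he can see. An entry is a color, a blank (pass), or $\star$ (free choice). A randomized strategy is a mixture of deterministic ones, so we consider only the latter.

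\begin{definition}
A set $A$ of configurations is \emph{adequate} if every configuration is covered by an element of $A$. It is \emph{optimal} if its probability $P(A)$ is minimal among adequate sets. Two sets are \emph{isomorphic} if they differ by a renumbering of the players.
\end{definition}

The \emph{decision matrix of $A$} is defined as follows. Two configurations agree with what a player sees. If exactly one of them is in $A$, he names his color in the other one. If neither is in $A$, he passes. If both are, the entry is $\star$.

\begin{theorem}[\cite{HL}]\label{cover}
The losing configurations of any strategy form an adequate set. The decision matrix of an adequate set $A$ wins on every configuration outside $A$. Hence the maximal winning probability is $1-P(A)$, where $A$ is optimal.
\end{theorem}
\begin{proof}
In a winning configuration some player guesses right, and changing his hat gives a losing configuration. Now use the matrix of $A$ on a configuration outside $A$. No player meets a $\star$ or guesses wrong. Since $A$ is adequate, changing a suitable hat leads into $A$, and the owner of that hat guesses.
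\end{proof}

From now on $N$ is 3 or 4. After renaming each player's colors and renumbering the players, we may assume $0<q_1\le\dots\le q_N\le\frac12$. We denote the odds $p_i/q_i=1/q_i-1$ by the \emph{letters}
\[
a\ge b\ge c\ge d\ge1,
\]
leaving out $d$ when $N=3$. The symbols $x,y,z,u$ stand for the letters in any order.

We write a configuration as a \emph{word}: the product of the letters of the players with a white hat. Thus $0110$ is $ad$ and $1111$ is the empty word $1$. Different words remain different elements of a set even if their numerical values agree. The \emph{weight} $w(A)$ is the sum of the values of the words in $A$, so that
\[
P(A)=q_1\cdots q_N\,w(A).
\]

Put $x'=x-1\ge0$ for each letter $x$. Substituting $x=1+x'$ and multiplying out gives
\begin{equation}\label{expand}
w(A)=w_0(A)+w_1(A)+\dots+w_N(A),
\end{equation}
where $w_j(A)\ge0$ is the part of degree $j$ in the primed letters. Here $w_0(A)=|A|$. The coefficient of $x'$ is the number of words of $A$ that contain $x$, the coefficient of $x'y'$ is the number that contain both $x$ and $y$, and so on.

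\begin{lemma}\label{never}
If the letter $x$ of player $i$ occurs in no word of an adequate set $A$, then $A$ consists of all words without $x$, and $P(A)=q_i\ge q_1$.
\end{lemma}
\begin{proof}
If $v$ is a word without $x$, then $v$ is the only word without $x$ that covers $xv$.
\end{proof}

Finally, two complementary words in three letters, such as $a$ and $bc$, together cover all eight words in those letters. For $N=3$ they form an adequate set. Taking each of them with and without a fourth letter gives an adequate set for $N=4$. We call this set a \emph{doubled pair}. Every letter occurs in exactly two of its four words.

\section{Generalized three person two color Hat Game}
The adequate sets $\alpha=\{1,abc\}$, $\delta=\{a,bc\}$ and $\epsilon=\{1,b,c,bc\}$ have, in this order, the decision matrices
\[
\begin{array}{|cccc|}\hline
00&01&10&11\\\hline
1&&&0\\ 1&&&0\\ 1&&&0\\\hline
\end{array}
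\qquad
\begin{array}{|cccc|}\hline
00&01&10&11\\\hline
0&&&1\\ &0&1&\\ &0&1&\\\hline
\end{array}
\qquad
\begin{array}{|cccc|}\hline
00&01&10&11\\\hline
0&0&0&0\\ &&\star&\star\\ &&\star&\star\\\hline
\end{array}
\]

\begin{theorem}\label{three}
Let $0<q_1\le q_2\le q_3\le\frac12$ and $\Delta=\frac1{q_2}+\frac1{q_3}-\frac1{q_1}$. The maximal winning probability and the optimal sets, up to isomorphism, are:
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{|c|c|c|c|}\hline
&\text{probability}&\text{sets if }q_2=\frac12&\text{sets if }q_2<\frac12\\\hline
\Delta<0&p_1&\epsilon&\epsilon\\
\Delta=0&p_1&\alpha,\delta,\epsilon&\delta,\epsilon\\
\Delta>0&p_1+q_1q_2q_3\Delta&\alpha,\delta&\delta\\\hline
\end{array}
\]
The probability equals $\frac34$ when $\alpha$ is optimal and exceeds $\frac34$ otherwise.
\end{theorem}
\begin{proof}
Let $A$ be adequate. If some letter does not occur in $A$, then by Lemma~\ref{never} the set $A$ is isomorphic to $\epsilon$ and $P(A)\ge q_1=P(\epsilon)$.

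Suppose that every letter occurs. A word covers four of the eight words, so $|A|\ge2$. A word that covers $abc$ has at least two letters, so $w_2(A)\ge b'c'$. By~\eqref{expand},
\[
w(A)\ge 2+(a'+b'+c')+b'c'=a+bc=w(\delta).
\]
Equality requires $|A|=2$. The two words then cover disjoint sets, so they are complementary, and $A$ is $\alpha$ or is isomorphic to $\delta$. The table now follows from
\[
w(\epsilon)-w(\delta)=1+b+c-a=\Delta,\qquad w(\alpha)-w(\delta)=(a-1)(bc-1),
\]
because the last product vanishes exactly when $b=1$.

The four complementary pairs partition the configurations. So the minimal losing probability is at most $\frac14$, with equality exactly when all four pairs are optimal. This requires $\alpha$ to be optimal. Conversely, if $\alpha$ is optimal, then $b=c=1$ and all four pairs have weight $1+a$.
\end{proof}

Note. For $\Delta>0$ and $q_2<\frac12$ the table in the arXiv version of~\cite{U} also contains the inequality $p_1>\frac34$. This is a slip, as $p_1=p_2=p_3=0.6$ shows. The correct statement is that the winning probability exceeds both $p_1$ and $\frac34$.

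\section{Asymmetric three person two color Hat Game}
\begin{theorem}
If $p_1=p_2=p_3=p>\frac12$ and $q=1-p$, the maximal winning probability is $1-pq$, and $\delta$ is the only optimal set up to isomorphism.
\end{theorem}
\begin{proof}
Apply Theorem~\ref{three} with $\Delta=1/q$, and note that $p+q^2=1-pq$.
\end{proof}

\section{Symmetric three person two color Hat Game}
\begin{theorem}
If $p_1=p_2=p_3=\frac12$, the maximal winning probability is $\frac34$, and the optimal sets up to isomorphism are $\alpha$ and $\delta$.
\end{theorem}
\begin{proof}
Apply Theorem~\ref{three} with $\Delta=2$ and $q_2=\frac12$.
\end{proof}

\section{Generalized four person two color Hat Game}
We keep the names that the three relevant sets have in~\cite{U}:
\begin{align*}
S_7&=\{a,bc,bd,cd,bcd\},\\
S_8&=\{1,b,c,d,bc,bd,cd,bcd\},\\
S_9&=\{a,ad,bc,bcd\}.
\end{align*}
All three are adequate. Indeed, $S_8$ consists of all words without $a$, and $S_9$ is a doubled pair. In $S_7$ the word $a$ covers $1,a,ab,ac,ad$, while the other four words cover themselves, their products with $a$, and $b,c,d$.

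We sort adequate sets by how often their rarest letter occurs: never, once, or at least twice. Lemma~\ref{never} deals with the first kind.

\begin{lemma}\label{twice}
If every letter occurs in at least two words of an adequate set $A$, then $w(A)\ge w(S_9)$. Equality requires $|A|=4$.
\end{lemma}
\begin{proof}
The expansion~\eqref{expand} of $S_9$ is
\begin{align*}
w_0(S_9)&=4,& w_2(S_9)&=(b'c'+b'd'+c'd')+(a'd'+b'c'),\\
w_1(S_9)&=2(a'+b'+c'+d'),& w_3(S_9)&=b'c'd',\qquad w_4(S_9)=0.
\end{align*}
We show that $w_j(A)\ge w_j(S_9)$ for every $j$. For $j=0$ this holds because a word covers only five of the sixteen words. For $j=1$ it follows from the hypothesis, and for $j=4$ it is trivial. Choose $v\in A$ that covers $abcd$. It contains at least three letters, say $y,z,u$, so $w_3(A)\ge y'z'u'\ge b'c'd'$.

It remains to treat $j=2$. Call a pair of letters \emph{missing} if no word of $A$ contains both. Suppose first that at most one pair is missing. The largest of the six products of two primed letters is $a'b'$, so
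\[
w_2(A)\ge(b'c'+b'd'+c'd')+(a'd'+a'c')\ge w_2(S_9).
\]

Now suppose that at least two pairs are missing. Because of $v$, a missing pair contains the fourth letter $x$, so we may assume that $xy$ and $xz$ are missing. The only words with $x$ that can lie in $A$ are then $x$ and $xu$, and by hypothesis both do. Of the five words $xyzu$, $xyz$, $xy$, $xz$, $yz$ that cover $xyz$, only $yz$ can lie in $A$. Hence $A$ contains the three different words $v$, $xu$ and $yz$, and
\[
w_2(A)\ge(y'z'+y'u'+z'u')+(x'u'+y'z').
\]
The first bracket is at least $b'c'+b'd'+c'd'$, since $b',c',d'$ are the three smallest primed letters. The second exceeds $a'd'+b'c'$ by one of the nonnegative numbers $0$, $(a'-b')(c'-d')$ and $(a'-c')(b'-d')$.
\end{proof}

\begin{lemma}\label{once}
If a letter $x$ occurs in exactly one word $xm$ of an adequate set $A$, then $|A|\ge5$ and
\[
w(A)\ge\frac1m\,w(S_7)+\Bigl(1-\frac1m\Bigr)w(S_9).
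\]
\end{lemma}
\begin{proof}
For a word $k$ without $x$, let $T(k)$ consist of $xk$ and the four words without $x$ that $k$ does not cover. If $v$ is a word without $x$ that $m$ does not cover, then $xm$ does not cover $xv$, which forces $v\in A$. So $A\supseteq T(m)$, and it is enough to prove
\begin{equation}\label{ind}
w(T(k))-w(S_9)\ge\frac{w(S_7)-w(S_9)}{k}.
\end{equation}
We use induction on the number of letters of $k$.

We have $T(1)=\{x,yz,yu,zu,yzu\}$. This is $S_7$ if $x=a$. Otherwise we may assume $y=a$, and then $w(T(1))-w(S_7)=(a-x)(z+u+zu-1)\ge0$.

Now we pass from a word $k$ in the letters $z,u$ to $ky$. Write $\{1,z,u,zu\}=\{k,\ell,r,s\}$, where $k\ell=zu$. Then
\[
T(k)=\{xk,\ell,\ell y,ry,sy\},\qquad T(ky)=\{xky,\ell,\ell y,r,s\}.
\]
Compare both sets with the doubled pair $R=\{xk,xky,\ell,\ell y\}$:
\[
w(T(ky))-w(R)=r+s-xk=\frac{w(T(k))-w(R)}{y}.
\]
Since $w(R)\ge w(S_9)$ by Lemma~\ref{twice}, and $y\ge1$, we obtain
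\[
w(T(ky))=\frac1y\,w(T(k))+\Bigl(1-\frac1y\Bigr)w(R)\ge w(S_9)+\frac{w(T(k))-w(S_9)}{y}.
\]
So~\eqref{ind} for $k$ implies~\eqref{ind} for $ky$.
\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{four}
Let $0<q_1\le q_2\le q_3\le q_4\le\frac12$.

\textup{(i)} If $\frac1{q_1}\le\frac1{q_2}+\frac1{q_3}-1$, the maximal winning probability is
\[
p_1+q_1q_2q_3\Bigl(\frac1{q_2}+\frac1{q_3}-\frac1{q_1}\Bigr)\ge p_1+q_1q_2q_3.
\]
It is attained by the decision matrix of $S_9$:
\[
\begin{array}{|cccccccc|}\hline
000&001&010&011&100&101&110&111\\\hline
0&0&&&&&1&1\\
&&0&0&1&1&&\\
&&0&0&1&1&&\\
&&&\star&\star&&&\\\hline
\end{array}
\]

\textup{(ii)} If $\frac1{q_2}+\frac1{q_3}-1\le\frac1{q_1}\le\frac1{q_2}+\frac1{q_3}+\frac1{q_4}-1$, the maximal winning probability is
\[
p_1+q_1q_2q_3q_4\Bigl(\frac1{q_2}+\frac1{q_3}+\frac1{q_4}-\frac1{q_1}-1\Bigr),
\]
which lies between $p_1$ and $p_1+q_1q_2q_3$. It is attained by the decision matrix of $S_7$:
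\[
\begin{array}{|cccccccc|}\hline
000&001&010&011&100&101&110&111\\\hline
0&0&0&&0&&&1\\
&&&0&\star&1&1&\\
&&&0&\star&1&1&\\
&&&0&\star&1&1&\\\hline
\end{array}
\]

\textup{(iii)} If $\frac1{q_1}\ge\frac1{q_2}+\frac1{q_3}+\frac1{q_4}-1$, the maximal winning probability is $p_1$. It is attained by the decision matrix of $S_8$:
\[
\begin{array}{|cccccccc|}\hline
000&001&010&011&100&101&110&111\\\hline
0&0&0&0&0&0&0&0\\
&&&&\star&\star&\star&\star\\
&&&&\star&\star&\star&\star\\
&&&&\star&\star&\star&\star\\\hline
\end{array}
\]
In each matrix the stars may be filled in independently.
\end{theorem}
\begin{proof}
Every adequate set satisfies the hypothesis of Lemma~\ref{never}, \ref{twice} or~\ref{once}. The bound in Lemma~\ref{once} is a weighted average, since $m\ge1$. So the lightest of $S_7,S_8,S_9$ is optimal. We have
\begin{equation}\label{diff}
w(S_7)-w(S_9)=d(b+c-a),\qquad w(S_8)-w(S_7)=1+b+c+d-a.
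\end{equation}
Hence $S_9$ is optimal for $a\le b+c$, $S_7$ is optimal for $b+c\le a\le1+b+c+d$, and $S_8$ is optimal for $a\ge1+b+c+d$. These are the ranges (i), (ii) and (iii). From $P(S_8)=q_1$ and~\eqref{diff} we get
\begin{align*}
1-P(S_7)&=p_1+q_1q_2q_3q_4\,(1+b+c+d-a),\\
1-P(S_9)&=p_1+q_1q_2q_3q_4\,(1+d)(1+b+c-a).
\end{align*}
Substituting $1/q_i-1$ for the letters gives the stated values. Their bounds hold because the bracket is at least 1 in (i) and lies between 0 and $1/q_4$ in (ii). The matrices are those given by the rule of Section 2, and Theorem~\ref{cover} completes the proof.
\end{proof}

Note 1. The three cases can be combined in one formula. The minimal losing probability is
\[
q_1q_2q_3q_4\,\bigl(bcd+bc+d\min\{a,b+c\}+\min\{a,1+b+c+d\}\bigr).
\]

Note 2. For $x=a$ the eight sets $T(k)$ are the sets $S_0,\dots,S_7$ of~\cite{U}. The induction in Lemma~\ref{once} takes the place of the seven lemmas that eliminate $S_0,\dots,S_6$ there.

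\section{Asymmetric four person two color Hat Game}
To find all optimal sets when the players have equal probabilities, we need the adequate sets with four words. These smallest covering codes are well known, and~\cite{U} lists them by computer. Here is a direct derivation.

\begin{lemma}\label{list}
Up to isomorphism there are exactly five adequate sets with four words:
\begin{gather*}
F_1=\{abc,ab,cd,d\},\quad F_2=\{abc,ad,bd,c\},\quad F_3=\{abc,abd,cd,1\},\\
F_4=\{abcd,ab,c,d\},\quad F_5=\{abcd,abc,d,1\}.
\end{gather*}
\end{lemma}
\begin{proof}
Let $A$ be adequate with $|A|=4$. By Lemmas~\ref{never} and~\ref{once}, each letter occurs in at least two words. Exchanging the colors of one player preserves adequacy, so each letter is also absent from at least two words. Thus each letter splits $A$ into two pairs. There are only three such splittings, so two letters $x,y$ give the same one.

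Suppose first that every word of $A$ contains exactly one of $x,y$. For each $k\in\{1,z,u,zu\}$, the word $xyk$ must be covered by $xk$ or $yk$. So $A=xB\cup yC$, where $B$ and $C$ split $\{1,z,u,zu\}$ into two pairs. Conversely, every such set is adequate: $xB$ covers all four words $xk$, $yC$ covers all four words $yk$, and $k$ and $xyk$ are covered by whichever of $xk,yk$ is in $A$. Up to isomorphism $B$ is $\{1,z\}$ or $\{1,zu\}$, which gives $F_1$ or $F_2$.

Otherwise every word contains both or neither of $x,y$. Exchanging the colors of the player with letter $y$ leads to the previous case, so these are exactly the sets $xyB\cup C$. Up to isomorphism $B$ is $\{1,z\}$, $\{z,u\}$, $\{1,zu\}$ or $\{z,zu\}$, which gives $F_1$, $F_3$, $F_4$ or $F_5$.

The lengths of the words distinguish the five sets, except for $F_1$ and $F_2$. The two words of length two share a letter in $F_2$ but not in $F_1$.
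\end{proof}

\begin{theorem}
If $p_1=\dots=p_4=p>\frac12$ and $q=1-p$, the maximal winning probability is $1-pq$, and the optimal sets up to isomorphism are $F_1$ and $F_2$.
\end{theorem}
\begin{proof}
All letters have the value $t=p/q>1$, so $w(S_9)<w(S_7)<w(S_8)$ by~\eqref{diff}. By Lemmas~\ref{never}, \ref{twice} and~\ref{once}, an optimal set has four words and weight $w(S_9)=t(1+t)^2$. Its probability is $q^4t(1+t)^2=pq$. The sets $F_1$ and $F_2$ have this weight. The sets $F_3$, $F_4$ and $F_5$ exceed it by $(t-1)(t^2-1)$, $t(t-1)(t^2-1)$ and $(t^2-1)^2$.
\end{proof}

\section{Symmetric four person two color Hat Game}
\begin{theorem}
If $p_1=\dots=p_4=\frac12$, the maximal winning probability is $\frac34$, and the optimal sets up to isomorphism are $F_1,\dots,F_5$.
\end{theorem}
\begin{proof}
Here $P(A)=|A|/16$, and an adequate set has at least four words. Apply Lemma~\ref{list}.
\end{proof}

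The decision matrices of $F_1,\dots,F_5$ are, in this order, the five matrices displayed for this game in~\cite{U}.

\section{Comparison between three and four players}
\begin{theorem}
Let $0<q_1\le q_2\le q_3\le q_4\le\frac12$. The four players have a larger maximal winning probability than players $1,2,3$ alone if and only if
\[
\frac1{q_2}+\frac1{q_3}-1<\frac1{q_1}<\frac1{q_2}+\frac1{q_3}+\frac1{q_4}-1.
\]
The gain is at most $q_1q_2q_3p_4$, with equality exactly when $\frac1{q_1}=\frac1{q_2}+\frac1{q_3}$.
\end{theorem}
\begin{proof}
The sets $S_9$ and $S_8$ are the events $\delta$ and $\epsilon$ for the first three hats. By Theorem~\ref{three}, the minimal losing probability of three players is therefore $\min\{P(S_9),P(S_8)\}$. Put $e=a-b-c=\frac1{q_1}-\frac1{q_2}-\frac1{q_3}+1$. By Theorem~\ref{four} and~\eqref{diff}, the gain is
\[
q_1q_2q_3q_4\,\max\bigl\{0,\ \min\{de,\,1+d-e\}\bigr\}.
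\]
The last factor is positive exactly when $0<e<1+d$. It is at most $d$, with equality exactly when $e=1$. Finally, $q_4d=p_4$.
\end{proof}

\section{Computational complexity}
For four players the method of~\cite{U} searches the $2^{16}$ sets of configurations. It then has to process, among others, 40 adequate sets of size four, 560 of size five and 10310 of size eight. The proof of Theorem~\ref{four} given here uses no list of adequate sets, not even Lemma~\ref{list}. Its work consists of the comparison of expansions in Lemma~\ref{twice} and the induction in Lemma~\ref{once}. Both lemmas are specific to four players, and we make no claim about larger teams.

\end{document}
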